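\documentclass{article}

\usepackage{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

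\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}

\begin{document}

\title{How much unlabeled data does agreement need?\\
The minimax rate of multi-view regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kakade and Foster showed that if each of two views supports a good linear predictor, then canonical correlation analysis (CCA) reduces regression to a problem of small intrinsic dimension. They assumed exact CCA, and left open the effect of a finite unlabeled sample, the value of active learning, and the case of more than two views. We determine the minimax regret, up to universal constants, for norm-bounded predictors on any number of views of any dimension. The cost of having only $N$ unlabeled examples is of order $1/N$ times a logarithmic factor, which we identify and show to be necessary. Choosing the examples to label does not improve the rate. The optimal method is a spectral cut-off in the geometry defined by co-regularization.
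\end{abstract}

\section{Introduction}
\label{sec:intro}

Data often come with several descriptions (``views'') of the same object, such as an image and its caption. If each view suffices for predicting the label, then good predictors on different views must agree. Agreement can be checked without labels, so unlabeled data can rule out most predictors before supervised learning begins.

\citet{KakadeFoster07} made this precise for least squares. Suppose the best linear predictor on each of two views has loss within $\epsilon$ of the best linear predictor on both. They showed that a shrinkage estimator trained on $n$ labels has regret at most $5\epsilon+\sum_i\lambda_i^2/n$, where the $\lambda_i$ are the canonical correlations between the views. Their estimator uses the canonical directions of the population, and they concluded with three open problems. What error is introduced by a finite unlabeled sample, in particular for kernel CCA? Can active learning reduce the number of labels? Can more than two views reduce it significantly?

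The direct approach to the first problem is to estimate the canonical directions and apply perturbation theory. This calls for gaps between the canonical correlations, which the multi-view assumption does not provide. We start instead from the analysis of distillation and privileged information by \citet{Wang19}. There, the squared discrepancy between a student and a teacher serves as a regularizer, the resulting change of geometry shrinks the student's search space, and a stability argument gives a fast, ``optimistic'' rate when the optimal loss is small. That analysis also evaluates the discrepancy on the population. We apply the optimism to the discrepancy itself: good predictors have small discrepancy however noisy the labels are, so the reduced search space can be learned at a fast rate.

\paragraph{Our contributions}
Consider $k\ge2$ views of norm at most $1$, each having a predictor of norm at most $B$ and regret at most $\epsilon$. Let $r$ bound the number of directions whose relative disagreement is below $\tau$ (Section~\ref{sec:cca}). For two views one can take $\tau=1/8$ and $r=\lceil2\sum_i\lambda_i^2\rceil$. We prove that the minimax regret with $n$ labeled and $N\ge n$ unlabeled examples is, up to universal constants,
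\begin{align}\label{e:rate}
\mathcal R=\min\Big\{1,\ \ \epsilon+\frac{B}{\sqrt n},\ \
\frac{\epsilon}{\tau}+\frac rn+U\Big\},
\qquad
U=\frac{B^2}{\tau N}\log\Big(1+\frac{\tau N}{B\sqrt n}\Big).
\end{align}
This leads to the following answers.
\begin{itemize}
\item The price of a finite unlabeled sample is $U$, including the logarithm. The upper bound (Theorem~\ref{thm:upper}) needs no eigengap, eigenvalue decay or well-specified model. The algorithm runs in polynomial time, works with kernels, and uses only one view on the labeled and test examples.
\item Active learning does not improve the minimax rate. The lower bound (Theorem~\ref{thm:lower}) holds for learners that choose their labels adaptively and see all views at test time.
\item Additional views can lower the intrinsic dimension by an arbitrarily large factor. For constant $\tau$ and total dimension $d$, order $\log d$ views suffice to obtain this benefit and are sometimes necessary (Theorem~\ref{thm:views}).
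\end{itemize}
The norm bounds are our only addition to the assumptions of \citet{KakadeFoster07}. They cannot simply be dropped, since $\mathcal R=1$ for large $B$ at any fixed $n$ and $N$.

\paragraph{Notations}
Vectors are bold lower case and operators are bold upper case, except for projections $\Pi$ on function spaces. Superscripts on inputs index views, and subscripts index samples. For random variables, $\norm{\cdot}$ and $\dotp{\cdot}{\cdot}$ are those of $L^2$. For a bounded self-adjoint $\Z$, we write $\Z(\bt)=\dotp{\bt}{\Z\bt}$, and $n_+(\Z)$ is the supremum of the dimensions of subspaces on which this form is positive definite. We use two standard facts: $n_+(\Z_1+\Z_2)\le n_+(\Z_1)+n_+(\Z_2)$, and restricting a form to a subspace of codimension $r$ lowers $n_+$ by at most $r$. The letters $c,C$ denote positive universal constants, whose values may change between occurrences.

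\subsection{A brief review on CCA with several views}
\label{sec:cca}

Let $\x=(\x^1,\dots,\x^k)$, where each view lies in a separable Hilbert space. Let $V_j$ be the closure in $L^2$ of the linear functions $\dotp{\w}{\x^j}$, and let $\Pi_j$ be the orthogonal projection onto $V_j$. Let $V$ be the closure of $V_1+\dots+V_k$. Generalized CCA \citep{Carroll68,Kettenring71} studies the spectrum of $\bar\Pi=\frac1k\sum_j\Pi_j$. Since
\begin{align}\label{e:gcca}
\dotp{h}{h-\bar\Pi h}=\frac1k\sum_{j=1}^k\norm{h-\Pi_jh}^2,
\end{align}
the top of this spectrum consists of functions that the views can nearly all reproduce.

For $\tau\in(0,1]$, let $E_\tau$ be the spectral subspace of $\bar\Pi$ for the interval $(1-\tau,1]$. The \emph{intrinsic dimension} at level $\tau$ is
\[
r(\tau)=\dim E_\tau .
\]
For two views with canonical correlations $\lambda_i$, the eigenvalues of $\bar\Pi$ above $1/2$ are $(1+\lambda_i)/2$. In that case $r(1/8)=\#\{i:\lambda_i>3/4\}\le2\sum_i\lambda_i^2$.

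\section{Learning with squared loss and redundant views}
\label{sec:setup}

Let $L(h)=\E(h(\x)-y)^2$, and let $f$ be the projection of $y$ onto $V$. The \emph{regret} of a predictor $h$ is $L(h)-L(f)$. For $h\in V$ it equals $\norm{h-f}^2$.

Fix $k\ge2$, $B\ge1$, $\epsilon\ge0$, $\tau\in(0,1/8]$ and an integer $r\ge1$. We denote by $\mathcal P$ the class of distributions of $(\x,y)$ such that
\begin{enumerate}
\item[(i)] $\norm{\x^j}\le1$ for every $j$, and $\E[y^2\mid\x]\le1$;
\item[(ii)] for every $j$ there is $\w_j^*$ with $\norm{\w_j^*}\le B$ such that $f_j=\dotp{\w_j^*}{\x^j}$ has regret at most $\epsilon$;
\item[(iii)] $r(\tau)\le r$.
\end{enumerate}
A \emph{passive} learner receives $n\ge1$ labeled and $N\ge\max\{n,2\}$ unlabeled examples, all i.i.d. An \emph{active} learner sees all $N+n$ inputs and requests $n$ of their labels one at a time. Either may output any predictor.

Once the search space has been reduced, we use the labels through the following known estimator. We include its short proof.

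\begin{lem}[\citealp{ForsterWarmuth02}]\label{lem:fw}
Let $\mathcal S$ be a fixed linear space of functions, of dimension $D$. Given labeled examples $(\x_i,y_i)_{i=1}^n$ and a test input $\x_0$, let $\mathbf H$ be the orthogonal projection of $\mathbb R^{n+1}$ onto $\{(h(\x_i))_{i=0}^n:h\in\mathcal S\}$, and predict
\[
\hat h(\x_0)=(1-H_{00})\sum_{i=1}^nH_{0i}\,y_i .
\]
If $\E[y^2\mid\x]\le1$, then $\E L(\hat h)\le\inf_{h\in\mathcal S}L(h)+2D/(n+1)$.
\end{lem}
\begin{proof}
Let $\y=(y_i)_{i=0}^n$, $\boldsymbol\xi=(\I-\mathbf H)\y$ and $t=H_{00}\in[0,1]$. Then $y_0-\hat h(\x_0)=(1-t)\xi_0+t(2-t)y_0$. As $(1-t)^2+t(2-t)=1$, the Cauchy--Schwarz inequality gives
\[
(y_0-\hat h(\x_0))^2\le \xi_0^2+2ty_0^2 .
\]
By exchangeability, $\E\xi_0^2=\E\norm{\boldsymbol\xi}^2/(n+1)\le\inf_{\mathcal S}L$, and $\E[ty_0^2]\le\E t\le D/(n+1)$.
\end{proof}

\begin{rmk}
The bound is linear in $D$. It therefore suffices to construct, from unlabeled data, a space that is close to $f$ and has small dimension in expectation. We can afford some directions on which the views agree only by chance. Insisting that there be none would lead to a larger logarithm than the one in~\eqref{e:rate}.
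\end{rmk}

\section{Analysis for a finite unlabeled sample}
\label{sec:upper}

We treat the first view as the student and the others as privileged information. Collect one predictor per view in $\bt=(\w_1,\dots,\w_k)$, with the Hilbert norm
\[
\norm{\bt}^2=\norm{\w_1}^2+\frac1k\sum_{j=2}^k\norm{\w_j}^2,
\]
and write $h_{\bt}(\x)=\dotp{\w_1}{\x^1}$ for the student's prediction. Each input defines two operators through their quadratic forms:
\begin{align*}
\bS_{\x}(\bt)=h_{\bt}(\x)^2,
\qquad
\A_{\x}(\bt)=\frac1{2k}\sum_{j=2}^k\big(h_{\bt}(\x)-\dotp{\w_j}{\x^j}\big)^2 .
\end{align*}
Both lie between $0$ and $\I$. Moreover $\bS_{\x}=\bar\x\bar\x^\top$ with $\bar\x=(\x^1,0,\dots,0)$, so $\tr\bS_{\x}\le1$. Let $\bS=\E\bS_{\x}$ and $\A=\E\A_{\x}$. Assumption (ii) gives $\norm{f_1-f_j}^2\le4\epsilon$, so $\bt^*=(\w_1^*,\dots,\w_k^*)$ satisfies
\begin{align}\label{e:target}
\norm{\bt^*}^2\le2B^2,\qquad \A(\bt^*)\le2\epsilon .
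\end{align}

The algorithm has parameters $\gamma>0$ and $\nu\ge0$.
\begin{enumerate}
\item Take two disjoint unlabeled samples of size $m=\lfloor N/2\rfloor\ge N/3$. Let $\hat\A$ be the average of $\A_{\x}$ over the first, and $\hat\bS$ the average of $\bS_{\x}$ over the second.
\item Form the co-regularizer $\Q=\gamma\I+\nu\hat\A$ and the operator $\hat\T=\Q^{-1/2}\hat\bS\Q^{-1/2}$.
\item Let $\hat{\mathcal S}$ be the span of the functions $h_{\Q^{-1/2}\vv}$, where $\vv$ ranges over the eigenvectors of $\hat\T$ with eigenvalue greater than $1$.
\item Apply the estimator of Lemma~\ref{lem:fw} to $\hat{\mathcal S}$ and the labeled sample.
\end{enumerate}
The span of the observed vectors, each placed in its own view, has dimension at most $kN$ and contains the ranges of $\hat\A$ and $\hat\bS$. Steps 2 and 3 are therefore an eigenvalue problem of this size, which can be set up from the Gram matrices.

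We first show that agreement reduces the search space.

\begin{lem}\label{lem:dim}
We always have $\dim\hat{\mathcal S}\le1/\gamma$. If $\nu=24/\tau$, then
\[
\E\dim\hat{\mathcal S}\le r+\frac C\gamma\exp\Big(-\frac{\tau\gamma N}{300}\Big).
\]
\end{lem}
\begin{proof}
The dimension is at most $n_+(\hat\T-\I)\le\tr\hat\T\le1/\gamma$. By congruence, $n_+(\hat\T-\I)=n_+(\hat\bS-\Q)$, and so
\begin{align}\label{e:split}
\dim\hat{\mathcal S}\le n_+\Big(\hat\bS-2\bS-\frac\gamma2\I\Big)
+n_+\Big(2\bS-\nu\hat\A-\frac\gamma2\I\Big).
\end{align}
Let $\psi(t)=e^t-1-t$ and $z=m\tau\gamma/48$. The function $t/\psi(t)$ decreases for $t>0$. By Lemma~\ref{lem:count}(a) in the appendix, the first term in~\eqref{e:split} has expectation at most
\[
\frac{m}{\psi(m\gamma/2)}\le\frac2\gamma\cdot\frac z{\psi(z)} .
\]

For the second term, let $W=\{\bt:h_{\bt}\perp E_\tau\}$. This is a closed subspace of codimension at most $r$. For $\bt\in W$, \eqref{e:gcca} gives
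\[
\A(\bt)\ge\frac1{2k}\sum_{j=1}^k\norm{h_{\bt}-\Pi_jh_{\bt}}^2\ge\frac\tau2\norm{h_{\bt}}^2=\frac\tau2\bS(\bt).
\]
We may thus apply Lemma~\ref{lem:count}(b) to the forms restricted to $W$, with $\M=\frac\tau2\bS$. Since
\[
2\bS-\nu\hat\A-\frac\gamma2\I=\frac\nu m\Big(\frac m6\M-m\hat\A-z\I\Big),
\]
the second term has expectation at most $r+\frac{m\tau}{6\psi(z)}=r+\frac8\gamma\cdot\frac z{\psi(z)}$. Combining these bounds with the deterministic one,
\[
\E\dim\hat{\mathcal S}\le r+\frac{10}\gamma\min\Big\{1,\frac z{\psi(z)}\Big\}\le r+\frac C\gamma e^{-z/2}.
\]
Finally, $z/2\ge\tau\gamma N/288$.
\end{proof}

Next we show that the reduced space still contains a good predictor. A sharp cut-off is unstable when there is no eigengap. However, we only need one good element of $\hat{\mathcal S}$, and we are free to construct it with a smooth cut-off.

\begin{lem}\label{lem:approx}
If $\gamma\ge3/N$, then for every $\nu\ge0$,
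\[
\E\min_{h\in\hat{\mathcal S}}\norm{h-f}^2\le C\big((1+\nu)\epsilon+\gamma B^2\big).
\]
\end{lem}
\begin{proof}
Fix a smooth, compactly supported $\eta:\mathbb R\to[0,1]$ that equals $1$ on $[0,1]$. Condition on the first sample, so that $\Q$ and $\bbeta=\Q^{1/2}\bt^*$ are fixed. Let
\[
\bt'=\Q^{-1/2}\big(\I-\eta(\hat\T)\big)\bbeta .
\]
Since $1-\eta$ vanishes on $[0,1]$, we have $h_{\bt'}\in\hat{\mathcal S}$.

Let $\x_1,\dots,\x_m$ be the second sample and $\x_0$ a fresh input. The vectors $\vv_i=\Q^{-1/2}\bar\x_i/\sqrt m$ are i.i.d., with $\norm{\vv_i}^2\le1/(\gamma m)\le1$ and $\hat\T=\sum_{i=1}^m\vv_i\vv_i^\top$. Also
\[
f_1(\x_0)-h_{\bt'}(\x_0)=\sqrt m\,\dotp{\vv_0}{\eta(\hat\T)\bbeta}.
\]
By Lemma~\ref{lem:stability} in the appendix, the conditional mean square of this difference is at most $C\norm{\bbeta}^2$. Averaging over the first sample and using~\eqref{e:target},
\[
\E\norm{f_1-h_{\bt'}}^2\le C\big(\gamma\norm{\bt^*}^2+\nu\A(\bt^*)\big)\le C(\gamma B^2+\nu\epsilon).
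\]
The claim follows because $\norm{f_1-f}^2\le\epsilon$.
\end{proof}

\begin{thm}\label{thm:upper}
There is a passive learner whose expected regret is at most $C\mathcal R$ for every distribution in $\mathcal P$. It either runs the algorithm above or outputs zero.
\end{thm}
\begin{proof}
The space $\hat{\mathcal S}\subseteq V$ is independent of the labeled sample. By Lemmas~\ref{lem:fw} and~\ref{lem:approx}, for $\gamma\ge3/N$,
\begin{align}\label{e:oracle}
\E L(\hat h)-L(f)\le C\big((1+\nu)\epsilon+\gamma B^2\big)+\frac{2\,\E\dim\hat{\mathcal S}}{n}.
\end{align}
It suffices to attain each of the three expressions in~\eqref{e:rate}.

The zero predictor has regret $\norm f^2\le1$. This gives the first expression, and also the second when $B>\sqrt n$. When $B\le\sqrt n$, take $\nu=0$ and $\gamma=3/(B\sqrt n)\ge3/N$. Then~\eqref{e:oracle} and $\dim\hat{\mathcal S}\le1/\gamma$ give the second expression.

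For the third, put
\begin{align}\label{e:s}
s=\frac{\tau N}{B\sqrt n},\qquad \ell=\log(1+s),\qquad\text{so that}\quad U=\frac{B^2\ell}{\tau N}=\frac B{\sqrt n}\cdot\frac\ell s .
\end{align}
If $s<\tau$, then $B\sqrt n>N\ge n$ and $\ell/s\ge\log2$. Hence $U\ge\log2$ and the zero predictor suffices. Otherwise $\ell\ge\tau/2$, and we take
\[
\nu=\frac{24}\tau,\qquad \gamma=\frac{600\,\ell}{\tau N}\ge\frac3N .
\]
Then $\gamma B^2=600\,U$. Using $\ell\ge s/(1+s)$,
\[
\frac1{\gamma n}\exp\Big(-\frac{\tau\gamma N}{300}\Big)=\frac U{600}\cdot\frac{s^2}{\ell^2(1+s)^2}\le\frac U{600}.
\]
Lemma~\ref{lem:dim} and~\eqref{e:oracle} now bound the regret by $C(\epsilon/\tau+r/n+U)$.
\end{proof}

\begin{rmk}
For two views, take $\tau=1/8$, $\nu=24/\tau$ and $\gamma=300\log N/(\tau N)$. This requires no knowledge of $B$, $\epsilon$ or the spectrum. By~\eqref{e:oracle} and Lemma~\ref{lem:dim}, the regret is
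\[
\calO\Big(\epsilon+\frac{1+\sum_i\lambda_i^2}{n}+\frac{B^2\log N}{N}\Big).
\]
This extends the guarantee of \citet{KakadeFoster07}, with larger constants, to any pair of bounded kernels and a finite unlabeled sample.
\end{rmk}

\section{Analysis for arbitrary and active learners}
\label{sec:lower}

We now show that~\eqref{e:rate} cannot be improved. The main case is the term $U$. In our construction, an example on which the views conflict eliminates one vector of an unknown orthonormal basis. The learner must collect these vectors like coupons, and it cannot tell the target apart from the ones still missing.

\subsection{A family of distributions with conflicting views}

Let $p=4\tau\le1/2$. A member of the family is specified by an orthonormal basis $\e_1,\dots,\e_d$ of $\mathbb R^d$, a set $J\subseteq\{1,\dots,d\}$, a unit vector $\uu$, and an amplitude $a\in(0,1]$. Examples are of two types.
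\begin{itemize}
\item With probability $1-p$ the example is \emph{consistent}. All views equal a vector $\g$ that is uniform on the unit sphere, and $y\in\{-1,1\}$ has conditional mean $a\sign\dotp{\uu}{\g}$.
\item With probability $p$ it is \emph{conflicting}. Draw a uniform index $i$ and independent uniform signs $\sigma_1,\dots,\sigma_k$. Set $\x^j=\sigma_j\e_i$ if $i\notin J$, and $\x^j=0$ otherwise. Set $y=0$.
\end{itemize}
Assumption (i) clearly holds. Let
\[
\kappa=d\,(\E|\dotp{\uu}{\g}|)^2,\qquad \w=a\sqrt{\kappa d}\,\uu .
\]
We have $\kappa\le1$ by Jensen's inequality. Writing a standard Gaussian vector as its length times $\g$ shows that $\kappa\ge2/\pi$.

\begin{lem}\label{lem:family}
Every member of the family satisfies
\[
r(\tau)\le|J|,\qquad \norm{\w}^2\le a^2d,\qquad \frac{(1-p)a^2}{\pi}\le\norm f^2\le a^2 .
\]
For each $j$, the regret of $\dotp{\w}{\x^j}$ is at most $4\tau a^2$. It is zero if $\uu\in\operatorname{span}\{\e_i:i\in J\}$.
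\end{lem}
\begin{proof}
The spaces $V^{(i)}=\operatorname{span}\{\dotp{\e_i}{\x^j}:j\le k\}$ are mutually orthogonal, sum to $V$, and are invariant under every $\Pi_j$. For $i\in J$, the space $V^{(i)}$ has dimension one. For $i\notin J$, let $h=\sum_lv_l\dotp{\e_i}{\x^l}$ and $v=\sum_lv_l$. Then
\begin{align*}
d\norm h^2&=(1-p)v^2+p\sum_lv_l^2,\\
d\norm{h-\Pi_jh}^2&=\min_{t\in\mathbb R}\Big[(1-p)(v-t)^2+p(v_j-t)^2\Big]+p\sum_{l\ne j}v_l^2\\
&=p(1-p)(v-v_j)^2+p\sum_{l\ne j}v_l^2 .
\end{align*}
By Jensen's inequality, the average of the last line over $j$ is at least
\[
p(1-p)\Big(1-\frac1k\Big)^2v^2+p\Big(1-\frac1k\Big)\sum_lv_l^2\ \ge\ \frac p4\,d\norm h^2 .
\]
By~\eqref{e:gcca}, the eigenvalues of $\bar\Pi$ on $V^{(i)}$ are at most $1-\tau$. Hence $r(\tau)\le|J|$.

Let $f_0$ equal $\dotp{\w}{\g}$ on consistent examples and $0$ on conflicting ones. On consistent examples, $\E[y\g]=\w/d=\E[\dotp{\w}{\g}\g]$. Thus $y-f_0\perp V$, and $f$ is the projection of $f_0$ onto $V$. It follows that $\norm f^2\le\norm{f_0}^2\le a^2$ and
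\[
\norm{f-\dotp{\w}{\x^j}}^2\le\norm{f_0-\dotp{\w}{\x^j}}^2=\frac pd\sum_{i\notin J}\dotp{\w}{\e_i}^2 .
\]
Since $\norm{\w}^2=\kappa a^2d$, this proves the claims on the regret. Finally, $h=\dotp{\w}{\x^1}$ has $\dotp fh=\dotp{f_0}h=(1-p)\kappa a^2$ and $\norm h^2\le\kappa a^2$. Therefore $\norm f^2\ge(1-p)^2\kappa a^2\ge(1-p)a^2/\pi$.
\end{proof}

\subsection{The minimax lower bound}

We now draw $\uu$, and possibly the basis, at random. Let $\mathcal G$ consist of the learner's random seed, the $N+n$ inputs, their types, and the indices and signs of the conflicting examples.

\begin{lem}\label{lem:info}
Suppose that, given $\mathcal G$, the vector $\uu$ is uniform on the unit sphere of a subspace of dimension $q$, and that $\E[1/q]\le1/(32na^2)$. Then every active learner has average regret at least $a^2/30$.
\end{lem}
\begin{proof}
The regret of $\hat h$ equals $\norm f^2+\E[\hat h^2-2\hat hy]$, where the expectation is over a test example. Conflicting examples contribute a non-negative amount to this expectation.

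Let $\mu(\g)$ be the posterior mean of $\sign\dotp{\uu}{\g}$, given $\mathcal G$ and the requested labels. At a consistent test input, the posterior mean of $\hat h^2-2\hat hy$ is at least $-a^2\mu(\g)^2$. Let $\uu'$ be a draw from the posterior, conditionally independent of $\uu$, and set
\[
Z=\E_{\g}\big[\sign\dotp{\uu}{\g}\sign\dotp{\uu'}{\g}\big]=\frac2\pi\arcsin\dotp{\uu}{\uu'} .
\]
Then $\E\mu(\g)^2=\E Z$. By Lemma~\ref{lem:family}, the average regret is at least
\begin{align}\label{e:bayes}
(1-p)\,a^2\Big(\frac1\pi-\E Z\Big).
\end{align}

Condition on $\mathcal G$. The label of a conflicting example carries no information. Given $\uu$ and the earlier labels, a new consistent label has Kullback--Leibler divergence at most $a^2$ from a fair sign. By the chain rule and data processing, the mutual information between $\uu$ and $\uu'$ is at most $na^2$, however the labels are chosen.

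Both vectors are uniform on the same sphere. Under the product of their laws, $Z$ is symmetric and $|Z|\le|\dotp{\uu}{\uu'}|$, so
\[
\E e^{tZ}\le\E\cosh\big(t\dotp{\uu}{\uu'}\big)\le e^{t^2/(2q)} .
\]
The Donsker--Varadhan inequality gives $t\,\E[Z\mid\mathcal G]\le na^2+t^2/(2q)$ for all $t>0$. Hence $\E[Z\mid\mathcal G]\le\sqrt{2na^2/q}$, and Jensen's inequality yields $\E Z\le1/4$. The claim follows from~\eqref{e:bayes}, as $\frac12(\frac1\pi-\frac14)>\frac1{30}$.
\end{proof}

\begin{thm}\label{thm:lower}
For every active learner, there is a distribution in $\mathcal P$, with $|y|\le1$, on which its expected regret is at least $c\mathcal R$.
\end{thm}
\begin{proof}
Write $b=B/\sqrt n$. Since
\[
\mathcal R\le\min\Big\{1,b,\frac rn\Big\}+\min\Big\{1,b,\frac\epsilon\tau\Big\}+\min\{1,\epsilon\}+\min\{1,U\},
\]
it suffices to apply Lemma~\ref{lem:info} with $a^2$ at least a constant times each nonzero term. In every case, membership in $\mathcal P$ follows from Lemma~\ref{lem:family}.

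For the first three terms, fix the basis and draw $\uu$ uniformly from the sphere. The inputs are then independent of $\uu$, so $q=d$. We make the following choices, in order:
\begin{enumerate}
\item $J=\{1,\dots,d\}$, $d=\min\{r,\lceil B\sqrt n\rceil\}$, $a^2=\min\{1,\frac{B^2}d,\frac d{32n}\}$, and $\w_j^*=\w$;
\item $J=\emptyset$, $d=\lceil B\sqrt n\rceil$, $a^2=\min\{1,\frac{B^2}d,\frac d{32n},\frac\epsilon{4\tau}\}$, and $\w_j^*=\w$;
\item $J=\emptyset$, $d=32n$, $a^2=\min\{1,\epsilon\}$, and $\w_j^*=0$.
\end{enumerate}
Each has $d\ge32na^2$. In the first two, $d\le2B\sqrt n$, so $B^2/d\ge b/2$ and $a^2$ has the required order.

For the last term, draw the basis from the Haar measure, and let $\uu=\e_1$, $J=\{1\}$ and $\w_j^*=\w$. With $s$ and $\ell$ as in~\eqref{e:s}, take
\[
d=\Big\lceil\frac{16\tau N}\ell\Big\rceil,\qquad a^2=\min\Big\{1,\frac{B^2}d\Big\}.
\]
The inequality $\log(1+s)\le s/\sqrt{1+s}$ gives $\tau N/\ell\ge B\sqrt{n(1+s)}\ge1$. Consequently $d\le17\tau N/\ell$, so that $a^2\ge\min\{1,U\}/17$, and
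\begin{align}\label{e:d}
d^2\ge256\,B^2n(1+s).
\end{align}

Given $\mathcal G$, the vector $\uu$ is uniform on the unit sphere of the orthogonal complement of the basis vectors observed in conflicting examples. Thus $q$ is one plus the number of indices in $\{2,\dots,d\}$ that were never drawn. Using $1-t\ge e^{-2t}$ for $t\in[0,1/2]$, then $n\le N$, and then~\eqref{e:d},
\[
\E q\ge d\Big(1-\frac pd\Big)^{N+n}\ge d\,e^{-16\tau N/d}\ge\frac d{1+s}\ge256\,na^2 .
\]
The events that different indices are never drawn are pairwise negatively correlated, because $1-2p/d\le(1-p/d)^2$. So $\operatorname{Var}q\le\E q$. Since $q\ge1$, Chebyshev's inequality gives
\[
\E\frac1q\le\frac2{\E q}+\Pr\Big(q<\frac{\E q}2\Big)\le\frac6{\E q}\le\frac1{32na^2},
\]
and Lemma~\ref{lem:info} applies.
\end{proof}

\begin{rmk}
Let $\delta=\epsilon/\tau+r/n$, and suppose $\delta\le\frac12\min\{1,B/\sqrt n\}$, so that the views are useful. The term $U$ falls to the order of $\delta$ at
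\[
N\asymp\frac{B^2}{\tau\delta}\log\frac{B}{\delta\sqrt n}.
\]
For instance, if $\epsilon=0$ and $B,r,\tau$ are constants, then order $n\log n$ unlabeled examples are necessary and sufficient to improve the rate from $1/\sqrt n$ to $1/n$.

In the first three cases of the proof the input distribution is fixed. Active learning therefore leaves the minimax rate unchanged even when that distribution is known. This is a worst-case statement, and it does not exclude gains on particular distributions.
\end{rmk}

\section{Analysis for more than two views}
\label{sec:views}

The constants in Theorems~\ref{thm:upper} and~\ref{thm:lower} do not depend on $k$. The number of views thus enters the minimax rate only through the intrinsic dimension, and it remains to see how far and how quickly this can fall. For a list $K$ of views, with repetitions allowed, let $r_K$ be the intrinsic dimension defined by the average of their projections.

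\begin{thm}\label{thm:views}
\begin{enumerate}
\item[(a)] For every $k\ge3$ and $D\ge1$, there are $k$ views with $r(1/k)=1$, such that any list $K$ that omits a view has $r_K(\tau')>D$ for all $\tau'\in(0,1]$.
\item[(b)] If $\dim V=d<\infty$, then for every $t\ge1$ there is a list $K$ of $t$ views with
\[
r_K(\tau/12)\le r(\tau)+Cd\,e^{-\tau t/24}.
\]
\item[(c)] For arbitrarily large $d$, there are views with $\dim V=d$ and $r(1/8)=1$, such that any list $K$ of at most $\frac12\log_2d$ views has $r_K(\tau')\ge d^{1/4}$ for all $\tau'\in(0,1]$.
\end{enumerate}
\end{thm}
\begin{proof}
In (a) and (c), each view is a subset of the coordinates of a uniformly random unit vector. Each coordinate is then an eigenfunction of $\bar\Pi$, and its eigenvalue is the fraction of views containing it. We include one coordinate that belongs to all views.

For (a), add $k$ blocks of $D$ coordinates, and let view $j$ contain every block except the $j$-th. These coordinates have eigenvalue $1-1/k$. If $K$ omits view $j$, then every view in $K$ contains block $j$.

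For (b), draw $j_1,\dots,j_t$ independently and uniformly. Let $\A_i$ be the form $\I-\Pi_{j_i}$ restricted to the orthogonal complement of $E_\tau$ in $V$, so that $\E\A_i\succeq\tau\I$. With $z=t\tau/12$,
\[
r_K(\tau/12)\le r(\tau)+n_+\Big(\frac{t\tau}6\I-\sum_{i=1}^t\A_i-z\I\Big).
\]
By Lemma~\ref{lem:count}(b), the last term has expectation at most $\min\{d,\,4dz/\psi(z)\}\le Cd\,e^{-z/2}$. Some list does at least as well as the average.

For (c), let $k$ be a multiple of $8$. Add one coordinate for each subset of $\{1,\dots,k\}$ of size $k/8$, and omit it from exactly the views in that subset. These coordinates have eigenvalue $7/8$, and $d\le2^k$. Any $k/2$ views share at least $\binom{k/2}{k/8}\ge4^{k/8}\ge d^{1/4}$ coordinates.
\end{proof}

\begin{rmk}
Take $k=3$, $\epsilon=0$, $B=1$ and $D\ge\sqrt n$ in part (a). With order $n\log n$ unlabeled examples, Theorem~\ref{thm:upper} gives regret $\calO(1/n)$ from the three views. At the intrinsic dimension of any pair, the minimax rate is $1/\sqrt n$ however large $N$ is.
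\end{rmk}

\section{Related work}
\label{sec:related}

The closest results are those of \citet{KakadeFoster07} and \citet{FosterKakadeZhang08}. The latter replace shrinkage by thresholding the canonical correlations. Both treat two views and use the population CCA. Our algorithm can be seen as a finite-sample form of such thresholding that does not need to recover individual canonical directions.

Co-regularization was studied by \citet{Sindhwani05} and, for least squares with several views, by \citet{Brefeld06}. \citet{RosenbergBartlett07} bounded its Rademacher complexity, and \citet{SindhwaniRosenberg08} expressed it through a single data-dependent kernel. \citet{SridharanKakade08} handled general losses and estimated the disagreement by uniform convergence. \citet{Wang19} combined the population co-regularizer with the optimistic rates of \citet{Srebro10}. From that work we take the change of variables by the square root of the co-regularizer and the plan of following it with a stability argument. A generalized eigenproblem followed by spectral filtering was used for Laplacian regularization by \citet{Cabannes21}.

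For estimating canonical directions, \citet{Fukumizu07} proved consistency of kernel CCA, and \citet{Gao19} gave sample complexities that depend on a gap in the spectrum. Related guarantees for self-supervised learning appear in \citet{Tosh21}, \citet{HaoChen21} and \citet{Zhai24}. The last two account for the unlabeled sample through terms of order $N^{-1/2}$. We know of no earlier matching upper and lower bounds in both $n$ and $N$ for multi-view regression.

Several of our tools have precedents. Lemma~\ref{lem:count}(a) follows the method of \citet{AhlswedeWinter02}, with the function $e^t-1-t$ used as in \citet{Hsu12} and \citet{Minsker17}. Part (b) needs a different argument, because the trace of the disagreement operator would introduce a dependence on $k$ and a worse dependence on $\tau$. Lemma~\ref{lem:stability} extends the leave-one-out bound on the bias of ridge regression in \citet{MourtadaRosasco22} to smooth cut-offs. Finally, \citet{Vaskevicius23} used coupon collecting to show that constrained least squares can lose a logarithmic factor which ridge regression avoids. In our construction no learner avoids it.

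\begin{thebibliography}{99}

\bibitem[Ahlswede and Winter(2002)]{AhlswedeWinter02}
R.~Ahlswede and A.~Winter. Strong converse for identification via quantum channels. \emph{IEEE Transactions on Information Theory}, 2002.

\bibitem[Brefeld et~al.(2006)]{Brefeld06}
U.~Brefeld, T.~G\"artner, T.~Scheffer, and S.~Wrobel. Efficient co-regularised least squares regression. In \emph{ICML}, 2006.

\bibitem[Cabannes et~al.(2021)]{Cabannes21}
V.~Cabannes, L.~Pillaud-Vivien, F.~Bach, and A.~Rudi. Overcoming the curse of dimensionality with Laplacian regularization in semi-supervised learning. In \emph{NeurIPS}, 2021.

\bibitem[Carroll(1968)]{Carroll68}
J.~D. Carroll. Generalization of canonical correlation analysis to three or more sets of variables. In \emph{Proceedings of the American Psychological Association}, 1968.

\bibitem[Forster and Warmuth(2002)]{ForsterWarmuth02}
J.~Forster and M.~K. Warmuth. Relative expected instantaneous loss bounds. \emph{Journal of Computer and System Sciences}, 2002.

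\bibitem[Foster et~al.(2008)]{FosterKakadeZhang08}
D.~P. Foster, S.~M. Kakade, and T.~Zhang. Multi-view dimensionality reduction via canonical correlation analysis. Technical report, TTI-Chicago, 2008.

\bibitem[Fukumizu et~al.(2007)]{Fukumizu07}
K.~Fukumizu, F.~Bach, and A.~Gretton. Statistical consistency of kernel canonical correlation analysis. \emph{JMLR}, 2007.

\bibitem[Gao et~al.(2019)]{Gao19}
C.~Gao, D.~Garber, N.~Srebro, J.~Wang, and W.~Wang. Stochastic canonical correlation analysis. \emph{JMLR}, 2019.

\bibitem[HaoChen et~al.(2021)]{HaoChen21}
J.~Z. HaoChen, C.~Wei, A.~Gaidon, and T.~Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. In \emph{NeurIPS}, 2021.

\bibitem[Hsu et~al.(2012)]{Hsu12}
D.~Hsu, S.~M. Kakade, and T.~Zhang. Tail inequalities for sums of random matrices that depend on the intrinsic dimension. \emph{Electronic Communications in Probability}, 2012.

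\bibitem[Kakade and Foster(2007)]{KakadeFoster07}
S.~M. Kakade and D.~P. Foster. Multi-view regression via canonical correlation analysis. In \emph{COLT}, 2007.

\bibitem[Kettenring(1971)]{Kettenring71}
J.~R. Kettenring. Canonical analysis of several sets of variables. \emph{Biometrika}, 1971.

\bibitem[Minsker(2017)]{Minsker17}
S.~Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statistics \& Probability Letters}, 2017.

\bibitem[Mourtada and Rosasco(2022)]{MourtadaRosasco22}
J.~Mourtada and L.~Rosasco. An elementary analysis of ridge regression with random design. \emph{Comptes Rendus Math\'ematique}, 2022.

\bibitem[Rosenberg and Bartlett(2007)]{RosenbergBartlett07}
D.~S. Rosenberg and P.~L. Bartlett. The Rademacher complexity of co-regularized kernel classes. In \emph{AISTATS}, 2007.

\bibitem[Sindhwani et~al.(2005)]{Sindhwani05}
V.~Sindhwani, P.~Niyogi, and M.~Belkin. A co-regularization approach to semi-supervised learning with multiple views. In \emph{ICML Workshop on Learning with Multiple Views}, 2005.

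\bibitem[Sindhwani and Rosenberg(2008)]{SindhwaniRosenberg08}
V.~Sindhwani and D.~S. Rosenberg. An RKHS for multi-view learning and manifold co-regularization. In \emph{ICML}, 2008.

\bibitem[Srebro et~al.(2010)]{Srebro10}
N.~Srebro, K.~Sridharan, and A.~Tewari. Optimistic rates for learning with a smooth loss. arXiv:1009.3896, 2010.

\bibitem[Sridharan and Kakade(2008)]{SridharanKakade08}
K.~Sridharan and S.~M. Kakade. An information theoretic framework for multi-view learning. In \emph{COLT}, 2008.

\bibitem[Tosh et~al.(2021)]{Tosh21}
C.~Tosh, A.~Krishnamurthy, and D.~Hsu. Contrastive learning, multi-view redundancy, and linear models. In \emph{ALT}, 2021.

\bibitem[Va\v{s}kevi\v{c}ius and Zhivotovskiy(2023)]{Vaskevicius23}
T.~Va\v{s}kevi\v{c}ius and N.~Zhivotovskiy. Suboptimality of constrained least squares and improvements via non-linear predictors. \emph{Bernoulli}, 2023.

\bibitem[Wang(2019)]{Wang19}
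W.~Wang. Everything old is new again: A multi-view learning approach to learning using privileged information and distillation. arXiv preprint, 2019.

\bibitem[Zhai et~al.(2024)]{Zhai24}
R.~Zhai, B.~Liu, A.~Risteski, Z.~Kolter, and P.~Ravikumar. Understanding augmentation-based self-supervised representation learning via RKHS approximation and regression. In \emph{ICLR}, 2024.

\end{thebibliography}

\clearpage
\appendix

\section{Counting directions that agree by chance}
\label{sec:count}

Recall that $\psi(t)=e^t-1-t$. This function is non-negative, and it is increasing for $t\ge0$. We use the Golden--Thompson inequality $\tr e^{\Y+\Z}\le\tr(e^{\Y}e^{\Z})$, and Klein's inequality: for differentiable convex $\varphi$ and symmetric matrices $\Y,\Z$,
\[
\tr\varphi(\Y+\Z)\ge\tr\varphi(\Y)+\tr\big(\Z\varphi'(\Y)\big).
\]

\begin{lem}\label{lem:count}
Let $\A_1,\dots,\A_m$ be i.i.d. self-adjoint operators on a separable Hilbert space, with $0\preceq\A_i\preceq\I$ and mean $\A$. Let $z>0$.
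\begin{enumerate}
\item[(a)] We have
\[
\E\,n_+\Big(\sum_{i=1}^m\A_i-2m\A-z\I\Big)\le\frac{m\tr\A}{\psi(z)} .
\]
\item[(b)] For every fixed $\M$ with $0\preceq\M\preceq\A$,
\[
\E\,n_+\Big(\frac m6\M-\sum_{i=1}^m\A_i-z\I\Big)\le\frac{m\tr\M}{3\psi(z)} .
\]
\end{enumerate}
\end{lem}
\begin{proof}
Restrict all forms to an increasing sequence of finite-dimensional subspaces with dense union. The hypotheses are preserved, the traces are at most the original ones, and the counts $n_+$ increase to the original counts. By monotone convergence, we may assume that the dimension is finite.

(a) Let $\Y_t=\sum_{i\le t}(\A_i-2\A)$ and $\Y'=\Y_{t-1}-2\A$. We use Golden--Thompson, then $e^{\A_t}\preceq\I+2\A_t$, and then Klein's inequality:
\[
\E[\tr e^{\Y_t}\mid\Y_{t-1}]\le\tr\big(e^{\Y'}(\I+2\A)\big)\le\tr e^{\Y_{t-1}} .
\]
Hence $\E\tr(e^{\Y_m}-\I)\le0$, and $\E\tr\psi(\Y_m)\le-\E\tr\Y_m=m\tr\A$. Each eigenvalue above $z$ contributes at least $\psi(z)$ to $\tr\psi(\Y_m)$.

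(b) Write $\Z_+$ for the positive part of a symmetric matrix $\Z$, and let $\F$ be its spectral projection for $[1,\infty)$. We first show that
\begin{align}\label{e:hinge}
\tr\Z_+-\tr(\Z-\A_t)_+\ge\frac12\tr(\A_t\F).
\end{align}
Let $\G$ project onto the positive eigenspace of $\Z-\A_t$. Since $\Z\preceq\Z_+$ and $\F\preceq\Z_+$, the left side of~\eqref{e:hinge} is
\[
\tr\Z_+-\tr(\G\Z)+\tr(\G\A_t)\ \ge\ \tr\big((\I-\G)\F\big)+\tr(\G\A_t).
\]
On the other hand, in the Frobenius norm,
\begin{align*}
\tr(\A_t\F)=\norm{\A_t^{1/2}\F}_F^2
&\le2\norm{\A_t^{1/2}\G\F}_F^2+2\norm{\A_t^{1/2}(\I-\G)\F}_F^2\\
&\le2\tr(\G\A_t)+2\tr\big((\I-\G)\F\big).
\end{align*}
This proves~\eqref{e:hinge}.

Now define the differentiable convex function
\[
\varphi(x)=\psi(x_+)=\int_0^\infty e^u(x-u)_+\,du,\qquad \varphi'(x)=(e^x-1)_+ .
\]
Let $\Y_t=\sum_{i\le t}(\M/6-\A_i)$ and $\Y'=\Y_{t-1}+\M/6$. Apply~\eqref{e:hinge} to $\Z=\Y'-u\I$ and integrate against $e^u\,du$ over $u\ge0$. As $\int_0^\infty e^u\mathbf 1\{x\ge u+1\}\,du=\varphi'(x-1)$, we obtain
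\[
\tr\varphi(\Y_t)\le\tr\varphi(\Y')-\frac12\tr\big(\A_t\,\varphi'(\Y'-\I)\big).
\]
Klein's inequality at $\Y'$, together with $\varphi'(x)\le3\varphi'(x-1)+2$, gives
\begin{align*}
\tr\varphi(\Y')&\le\tr\varphi(\Y_{t-1})+\frac16\tr\big(\M\varphi'(\Y')\big)\\
&\le\tr\varphi(\Y_{t-1})+\frac12\tr\big(\M\varphi'(\Y'-\I)\big)+\frac13\tr\M .
\end{align*}
The matrix $\varphi'(\Y'-\I)$ is positive semidefinite and independent of $\A_t$, and $\E\A_t\succeq\M$. Combining the last two displays therefore yields
\[
\E\tr\varphi(\Y_t)\le\E\tr\varphi(\Y_{t-1})+\frac13\tr\M .
\]
Thus $\E\tr\varphi(\Y_m)\le\frac m3\tr\M$, and each eigenvalue above $z$ contributes at least $\psi(z)$ to $\tr\varphi(\Y_m)$.
\end{proof}

\section{Stability for smooth spectral cut-offs}
\label{sec:stability}

\begin{lem}\label{lem:stability}
Let $\eta:\mathbb R\to[0,1]$ be smooth and compactly supported. Let $\vv_0,\dots,\vv_m$ be i.i.d. vectors of norm at most $1$ in a Hilbert space, and let $\hat\T=\sum_{j=1}^m\vv_j\vv_j^\top$. For every fixed vector $\bbeta$,
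\[
\E\dotp{\vv_0}{\eta(\hat\T)\bbeta}^2\le\frac{C_\eta\norm{\bbeta}^2}{m+1},
\]
where $C_\eta$ depends only on $\eta$.
\end{lem}
\begin{proof}
Let $\T=\sum_{j=0}^m\vv_j\vv_j^\top$ and $\T_j=\T-\vv_j\vv_j^\top$, so that $\hat\T=\T_0$. By exchangeability, it suffices to prove the deterministic bound
\begin{align}\label{e:loo}
\sum_{j=0}^m\dotp{\bbeta}{\eta(\T_j)\vv_j}^2\le C_\eta\norm{\bbeta}^2 .
\end{align}
Put $\bb=(\I+\T)^{-1}\bbeta$ and $\zeta(x)=(1+x)\eta(x)$. Since $\I+\T=\I+\T_j+\vv_j\vv_j^\top$,
\begin{align}\label{e:damp}
\dotp{\bbeta}{\eta(\T_j)\vv_j}=\dotp{\bb}{\zeta(\T_j)\vv_j}+\dotp{\bb}{\vv_j}\,\dotp{\vv_j}{\eta(\T_j)\vv_j},
\end{align}
and the last factor lies in $[0,1]$.

For real $t$, define the complex numbers $a_j(t)=\bb^\top e^{\mathrm it\T}\vv_j$. Because $e^{\mathrm it\T}$ is unitary and commutes with $\T$,
\begin{align}\label{e:bessel}
\sum_{j=0}^m|a_j(t)|^2=\dotp{\bb}{\T\bb}\le\norm{\bbeta}^2 .
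\end{align}
Differentiating $e^{\mathrm i(t-u)\T}e^{\mathrm iu\T_j}$ in $u$ and integrating from $0$ to $t$ gives Duhamel's formula, from which
\[
\bb^\top e^{\mathrm it\T_j}\vv_j=a_j(t)-\mathrm i\int_0^ta_j(t-u)\,\vv_j^\top e^{\mathrm iu\T_j}\vv_j\,du .
\]
We have $|\vv_j^\top e^{\mathrm iu\T_j}\vv_j|\le1$. By Minkowski's inequality and~\eqref{e:bessel},
\[
\Big(\sum_{j=0}^m|\bb^\top e^{\mathrm it\T_j}\vv_j|^2\Big)^{1/2}\le(1+|t|)\norm{\bbeta}.
\]
As $\zeta$ is smooth and compactly supported, we can write $\zeta(x)=\int\hat\zeta(t)e^{\mathrm itx}\,dt$ with $K_\eta=\int(1+|t|)|\hat\zeta(t)|\,dt<\infty$. A second use of Minkowski's inequality gives
\[
\Big(\sum_{j=0}^m\dotp{\bb}{\zeta(\T_j)\vv_j}^2\Big)^{1/2}\le K_\eta\norm{\bbeta}.
\]
Together with~\eqref{e:damp}, and~\eqref{e:bessel} at $t=0$, this proves~\eqref{e:loo} with $C_\eta=(1+K_\eta)^2$.
\end{proof}

\end{document}
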